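# Optimal Generalization Bounds for Langevin Replay: Tasks Compete for One Gradient Update

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wen et al. bound the generalization error of replay-based continual learning with stochastic gradient Langevin dynamics (SGLD) by a sum over tasks of terms $\sqrt{J_i/\tilde n}$. Here $\tilde n$ is the buffer size and $J_i$ accumulates log-determinants of gradient covariances. We determine how far this bound can be improved for bounded losses. Given any sequence of covariance matrices of the replay gradient, we give a formula for the worst-case generalization error. It is exact up to universal constants whenever the accumulated log-determinant exceeds the batch size or the matrices have norm at most one. The correct dependence on the buffer size is $1/\tilde n$, with no Lipschitz or step-size assumption, and the error is not additive over tasks. For example, with $k$ old tasks, $R\ge k^{1+d/2}$ steps and unit covariances in fixed dimension $d$, the worst case is of order $\min\{k,(kR)^{(d+2)/(d+4)}/\tilde n\}$. The bound of Wen et al. is $k\sqrt{R/\tilde n}$.

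## I. Introduction

Replay-based continual learning (CL) revisits a small buffer of old examples many times, so it risks memorizing them. Wen et al. [1, Thm. IV.3] quantify this risk for SGLD. With $\tilde n$ exemplars from each old task, $n$ samples from the current task $t$, and a $\sigma$-subgaussian loss, their bound reads

$$
|\mathrm{gen}_W|\le\sum_{i<t}\sqrt{\frac{2\sigma^2J_i}{\tilde n}}+\sqrt{\frac{\sigma^2J_t}{n}},
\qquad J_i=\sum_{r=1}^R\log|I+A^i_r|. \tag{1}
$$

The matrix $A^i_r$ is the covariance of the contribution of task $i$ to step $r$, in units of the injected noise. The appeal of (1) is that it involves no Lipschitz constant.

We ask for the best bound that these covariances can give. Inequality (1) leaves two features of replay unused. Each step sees only a random part of the buffer, and the gradients of all tasks are added into one vector. The update is therefore a random-access channel, in which exemplars from different tasks interfere with each other. Our contributions are as follows.

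- We bound the error of any set of tasks jointly, at rate $1/\tilde n$, by an explicit functional $\mathcal K$ of their summed covariances (Theorem IV.1).
- For every prescribed covariance sequence, in every dimension, we construct a smooth bounded loss on which SGLD attains this bound. A square-root logarithm is lost in one small-budget regime, and only a constant otherwise (Theorem V.1).
- We find the optimal bound in terms of log-determinants. For total batch size $b$ and joint log-determinant budget $J$, it is $J/(\tilde n\log(1+\sqrt{J/b}))$. For $J\ge b$, this is at most a constant times the square of $\sqrt{J/\tilde n}$ (Corollaries IV.2 and V.3).
- In fixed dimension we obtain the exponent $(d+2)/(d+4)$, jointly in the numbers of tasks and steps. Consequently, every task-by-task analysis loses a power of the number of tasks (Corollary V.4).

## II. Related Work

### A. Replay-based Continual Learning

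Chaudhry et al. [3] observed that repeated training on very small buffers can work well. Chen et al. [4] proved memory lower bounds for continual PAC learning. The works closest to ours are [1] and its successor [2]. The latter treats the tasks jointly and also uses a log-determinant budget for SGLD. It multiplies the square root of that budget by $\sqrt{(t-1)/\tilde n+1/n}$, so its rate in the buffer size remains $\tilde n^{-1/2}$.

### B. Information-theoretic Analysis

The mutual information bound of [5] was applied to noisy iterative algorithms in [6]. It was refined using gradient variances in [7] and log-determinants in [8]. These bounds have rate $n^{-1/2}$ for multi-pass training with a fixed batch size. The variance bound of [9] has a prefactor $1/n$, but it sums over the blocks of a fixed partition and returns to that rate once all blocks are used.

Mou et al. [10] obtain rate $1/n$ for Lipschitz losses. Li et al. [11] replace the Lipschitz constant by empirical gradient norms, provided that the step size times the Lipschitz constant is small compared with the noise. Blanc [12] shows that subsampling alone protects adaptive queries with few possible answers. These results do not determine the worst case under a covariance constraint.

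Our proofs borrow several ideas. Comparing with a run that omits one sample is standard in stability analysis [10], [11], [13]. Lemma A.2 is an instance of entropic independence [14]. The lower bound uses rare high-energy signals [15] and a shared random codebook, as in unsourced random access [16]. Programming a computation into gradient descent is in the spirit of [17].

## III. Preliminaries

### A. Basic Notations

We write $|A|$ for the determinant, $\|A\|$ for the operator norm and $\preceq$ for the semidefinite order. Logarithms are natural. The standard Gaussian density on $\mathbb R^d$ is $\varphi$, and the standard normal distribution function is $\Phi$. The symbols $\asymp$, $\lesssim$ and $\gtrsim$ hide universal constants unless a subscript indicates otherwise.

### B. Replay-based Continual Learning with SGLD

At time $t$, task $i\in[t]$ is represented by $m_i$ i.i.d. samples $Z^i_1,\dots,Z^i_{m_i}$ from $\mu_i$, independently across tasks. For the randomly selected buffers of [1], $m_i=\tilde n$ for $i<t$ and $m_t=n$.

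Step $r\in[R]$ draws an independent uniform subset $B^i_r\subseteq[m_i]$ of size $b_i$ for each task, and sets

$$
W_r=W_{r-1}-\eta_r\sum_{i=1}^t g^i_r+\xi_rG_r,
\qquad g^i_r=\frac1{b_i}\sum_{j\in B^i_r}\nabla\ell(W_{r-1},Z^i_j).
$$

The $G_r$ are independent standard Gaussian vectors. As the proof of (1) requires, $W_0$ is independent of the data. The output is $W=W_R$, and

$$
\mathrm{gen}_i=\mathbb E\Big[\mathbb E_{Z\sim\mu_i}\ell(W,Z)-\frac1{m_i}\sum_j\ell(W,Z^i_j)\Big],
\qquad \mathrm{gen}_W=\sum_i\mathrm{gen}_i.
$$

We put $q_i=b_i/m_i$.

### C. Gradient Covariances

The covariance in (1) can be read in two ways:

$$
A^i_r=\frac{\eta_r^2}{\xi_r^2}\,\mathbb E\,\mathrm{Cov}(g^i_r\mid W_{r-1},\text{data}),
\qquad
\bar A^i_r=\frac{\eta_r^2}{\xi_r^2}\,\mathbb E\,\mathrm{Cov}(g^i_r\mid W_{r-1}).
$$

The law of total covariance gives $A^i_r\preceq\bar A^i_r$. Our upper bounds use the smaller matrix, which can be estimated from the buffer. Our constructions control the larger one. All results therefore hold under either reading.

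For $S\subseteq[t]$, let $A^S_r=\sum_{i\in S}A^i_r$ and $b_S=\sum_{i\in S}b_i$.

**Definition III.1.** For $A\succeq0$, $b\ge1$ and $N>0$, let

$$
\pi_b(A,N)=\min\Big\{b,\ \ \frac{\log|I+A|}{\log(1+N)},\ \ \inf_{0<p\le1}\Big(p+\frac{|I+A/p|^{1/2}}{N}\Big)\Big\}.
$$

For a sequence $A_{1:R}$, let

$$
\mathcal K_b(A_{1:R})=\inf_{N>0}\Big\{bN+\sum_{r}\pi_b(A_r,N)\Big\},
\qquad J(A_{1:R})=\sum_r\log|I+A_r|.
$$

Informally, $\pi_b(A,N)$ counts the exemplars that one step can expose with likelihood ratio $N$. Its three entries are the batch size, a capacity constraint and a packing constraint. The last reflects that signals sent with probability $p$ can take about $|I+A/p|^{1/2}$ distinguishable values.

## IV. Algorithm-based Generalization Bounds

This section bounds the error of several tasks at once. All proofs are in the Appendix.

**Theorem IV.1.** *Let $\ell\in[0,1]$, and let $S$ be a nonempty set of tasks with $b_i\le m_i/2$ for $i\in S$. Then*

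$$
\sum_{i\in S}m_i\,|\mathrm{gen}_i|\le660\,\mathcal K_{b_S}(A^S_{1:R}).
$$

Boundedness is needed only for the loss in $\mathrm{gen}_i$. The gradients may come from an unbounded surrogate, as when one trains with cross-entropy and reports classification error. Some restriction on $b_i$ is necessary, because $A^i_r=0$ for a full batch.

**Corollary IV.2.** *Under the same assumptions, with $b=b_S$ and $J=J(A^S_{1:R})>0$,*

$$
\sum_{i\in S}m_i\,|\mathrm{gen}_i|\le24\,\mathcal L_b(J),
\qquad \mathcal L_b(J):=\frac{J}{\log(1+\sqrt{J/b})}\le\sqrt{bJ}+J.
$$

Applying the corollary once to the old tasks and once to the current task gives

$$
|\mathrm{gen}_W|\le\frac{24\,\mathcal L_{b_{[t-1]}}\big(J(A^{[t-1]}_{1:R})\big)}{\tilde n}+\frac{24\,\mathcal L_{b_t}(J_t)}{n}.
$$

Taking $S=\{i\}$ and using $|\mathrm{gen}_i|\le1$ gives $|\mathrm{gen}_i|\le48\sqrt{J_i/m_i}$. Thus the corollary recovers (1) up to a constant, and improves it whenever $b_i$ and $J_i$ are much smaller than $m_i$.

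## V. Matching Lower Bounds

### A. Prescribed Covariances

We next show that $\mathcal K$ is attained.

**Theorem V.1.** *Fix a nonempty set $S$ of tasks, sizes $b_i\le m_i$, and positive definite $d\times d$ matrices $A_1,\dots,A_R$. Put $b=b_S$. Let $\theta=1$ if $J(A_{1:R})\ge b$, and $\theta=(\log(e+\max_r\|A_r\|))^{-1/2}$ otherwise.*

*There exist task distributions, an initialization, constant $\eta$ and $\xi$, and a loss $\ell\in[0,1]$ that is infinitely differentiable in $w\in\mathbb R^d$, such that for all $i\in S$ and all $r$,*

$$
\bar A^i_r\preceq\frac{b_i}{b}A_r
\qquad\text{and}\qquad
\mathrm{gen}_i\gtrsim\theta\,\min\Big\{1,\frac{b_i}{b}\cdot\frac{\mathcal K_b(A_{1:R})}{m_i}\Big\}.
$$

*The remaining tasks have constant loss.*

The construction trains and evaluates with the same loss, so it satisfies the hypotheses of (1).

From now on there are $k=t-1$ old tasks, each with buffer size $\tilde n$ and batch size $\tilde b\le\tilde n/2$. We put $b=k\tilde b$ and $\mathrm{gen}_{\rm old}=\sum_{i<t}\mathrm{gen}_i$. Suprema range over all instances of Section III with $\ell\in[0,1]$. Since $\mathcal K$ is monotone in the semidefinite order, the two theorems immediately give the worst case.

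**Corollary V.2.** *Let $A_1,\dots,A_R\succ0$ satisfy $J(A_{1:R})\ge b$ or $\max_r\|A_r\|\le1$. Subject to $\sum_{i<t}A^i_r\preceq A_r$ for all $r$,*

$$
\sup\mathrm{gen}_{\rm old}\asymp\min\{k,\ \mathcal K_b(A_{1:R})/\tilde n\}.
$$

*The same holds subject to $A^i_r\preceq A_r/k$ for all $i<t$ and all $r$.*

### B. Explicit Rates

The first consequence is that Corollary IV.2 is the best possible log-determinant bound.

**Corollary V.3.** *For every $J>0$, subject to $J(A^{[t-1]}_{1:R})\le J$ and with $R$ unrestricted,*

$$
\sup\mathrm{gen}_{\rm old}\asymp\min\{k,\ \mathcal L_b(J)/\tilde n\}.
$$

*The lower bound holds already for $d=1$.*

In particular, the bound $\sqrt{bJ}/\tilde n$ suggested by the Lipschitz theory [10], [11] is false under a covariance constraint alone. When the individual matrices are known, the error can be much smaller than their log-determinants indicate.

**Corollary V.4.** *Let $\tilde b=1$, $\epsilon>0$ and $R\ge k^{1+\epsilon}$. In dimension $d$, subject to $A^i_r\preceq I$ for all $i<t$ and all $r$,*

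$$
\sup\mathrm{gen}_{\rm old}\asymp_{d,\epsilon}\min\Big\{k,\ \frac R{\tilde n},\ \frac{(kR)^{\frac{d+2}{d+4}}}{\tilde n}\Big\}.
$$

For $R\le k^{1+d/2}$ the update is saturated. Below the trivial cap $k$, the total error is then of order $R/\tilde n$, independently of the number of tasks. For larger $R$ it follows the power law, which is $(kR)^{3/5}/\tilde n$ in dimension one.

By Theorem V.1 with $S=\{i\}$, any bound on $\mathrm{gen}_i$ that uses only the matrices of task $i$ is $\gtrsim_d\min\{1,R^{(d+2)/(d+4)}/\tilde n\}$. For large buffers, adding such bounds, as (1) does, therefore loses a factor of order at least $k^{2/(d+4)}$. This happens even if every summand is optimal.

## VI. Conclusion

We have determined the worst-case generalization error of Langevin replay from the covariance of the replay gradient. It decays as $1/\tilde n$, and competition between tasks makes it sublinear in their number. The extremal losses are engineered and highly nonconvex, so further structural assumptions may give better bounds.

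We have not determined the optimal bound for unbounded subgaussian evaluation losses, or for individually prescribed task covariances that are not proportional to each other. We also leave open the factor $\theta$ when $J<b$ and some eigenvalue is large.

## Appendix A. Preparatory Definitions and Lemmas

Let $h(x)=(1+x)\log(1+x)-x$ and $\psi_N(x)=\min\{x^2/N,|x|\}$.

**Lemma A.1.** *For $x\ge-1$, $\psi_N(x)\le2h(x)/\log(1+N)$. For all real $x,y$ and $\beta\in[0,1]$,*

$$
\psi_N(x+y)\le2\psi_N(x)+2\psi_N(y),\qquad \psi_N(\beta x)\le\beta\psi_N(x).
$$

*Proof.* The function $h(x)/x^2=\int_0^1\frac{1-s}{1+sx}\,ds$ decreases, and $h(x)/x=\int_0^1\log(1+sx)\,ds$ increases. Use the first fact for $x\le N$ and the second for $x\ge N$ to get $\psi_N(x)\le Nh(x)/h(N)$. Concavity of the logarithm gives $h(N)/N\ge\frac12\log(1+N)$.

The function $\sqrt{\psi_N}$ is increasing and concave on $[0,\infty)$ and vanishes at $0$, so it is subadditive. This gives the second claim. The last is immediate. ∎

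Let $\mathsf U$ be the uniform law of a tuple of batches $B=(B^i)_{i\in S}$. For a function $\rho$ of $B$, put

$$
\partial_{ij}\rho=\mathbb E_{\mathsf U}[\rho\mid j\in B^i]-\mathbb E_{\mathsf U}\rho.
$$

Sums over $(i,j)$ range over $i\in S$ and $j\in[m_i]$.

**Lemma A.2.** *If $\rho$ is a probability density with respect to $\mathsf U$, then $\sum_{i,j}q_ih(\partial_{ij}\rho)\le\mathbb E_{\mathsf U}[\rho\log\rho]$. For any function $\rho$, $\sum_{i,j}q_i(\partial_{ij}\rho)^2\le\mathbb E_{\mathsf U}\rho^2$.*

*Proof.* Put $a_{ij}=1+\partial_{ij}\rho$. Under $\rho\mathsf U$, the event $j\in B^i$ has probability $q_ia_{ij}$. Hence the $a_{ij}$ average to one over $j$, and Maclaurin's inequality gives $\mathbb E_{\mathsf U}\prod_i\prod_{j\in B^i}a_{ij}\le1$. Apply the Donsker–Varadhan inequality to the logarithm of this product:

$$
\mathbb E_{\mathsf U}[\rho\log\rho]\ge\sum_{i,j}q_ia_{ij}\log a_{ij}=\sum_{i,j}q_ih(a_{ij}-1).
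$$

For the second claim, apply the first to $1+\varepsilon(\rho-\mathbb E_{\mathsf U}\rho)$, divide by $\varepsilon^2$, and let $\varepsilon\to0$. ∎

**Lemma A.3.** *If $x\sim\mathcal N(0,C)$, then $\mathbb Ee^{-\|x\|^2/8}=|I+C/4|^{-1/2}$ and $\Pr(\|x\|^2\ge\frac12\operatorname{tr}C)\ge\frac1{12}$.*

*Proof.* The first claim is a Gaussian integral. The second is the Paley–Zygmund inequality with $\mathbb E\|x\|^4\le3(\operatorname{tr}C)^2$. ∎

## Appendix B. Detailed Proofs in Section IV

### Proof of Theorem IV.1

Let $\mathcal F_0$ be generated by all the data, $W_0$, and all batches of tasks outside $S$. Let $\mathcal F_r=\mathcal F_0\vee\sigma(W_1,\dots,W_r)$, and define

$$
\Delta^{ij}_r=\frac{\Pr(j\in B^i_r\mid\mathcal F_r)}{q_i}-1,
\qquad \Gamma_r(N)=\sum_{i,j}q_i\,\mathbb E\,\psi_N(\Delta^{ij}_r).
$$

Each sequence $(\Delta^{ij}_r)_r$ consists of martingale differences bounded below by $-1$.

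**Step 1: reduction to single updates.** We claim that for every $N>0$,

$$
\sum_{i\in S}m_i|\mathrm{gen}_i|\le4b_SN+20\sum_r\Gamma_r(N). \tag{2}
$$

Fix $(i,j)$ and write $\Delta_r=\Delta_r^{ij}$. Let $P$ be the law of the run. Let $P'$ be the law of the run in which each $B^i_r$ is uniform among the sets avoiding $j$. By Bayes' rule, $dP'/dP$ on $\mathcal F_r$ equals

$$
\Lambda_r=\prod_{s\le r}\frac{\Pr(j\notin B^i_s\mid\mathcal F_s)}{1-q_i}=\prod_{s\le r}(1-\kappa\Delta_s),
\qquad\kappa=\frac{q_i}{1-q_i}\le2q_i.
$$

Let $\tau$ be the first $r$ with $\Lambda_r\ge2$, or $R$ if there is none. On $\mathcal F_R$,

$$
\mathrm{TV}(P,P')=\mathbb E(1-\Lambda_R)_+\le\mathbb E|\Lambda_\tau-1|
=\kappa\,\mathbb E\Big|\sum_r\Lambda_{r-1}\mathbf 1_{r\le\tau}\Delta_r\Big|.
$$

The multipliers $\Lambda_{r-1}\mathbf 1_{r\le\tau}$ are predictable and lie in $[0,2]$. Split $\Delta_r$ according to whether $|\Delta_r|\le N$, and center both parts given $\mathcal F_{r-1}$. Bound the sum of the small parts in $L^2$ and the sum of the large parts in $L^1$. With $\Psi=\sum_r\mathbb E\psi_N(\Delta_r)$, this gives

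$$
\mathrm{TV}(P,P')\le2\kappa\big(\sqrt{N\Psi}+2\Psi\big)\le2q_i(N+5\Psi).
$$

The variable $\mathbb E_{Z\sim\mu_i}\ell(W,Z)-\ell(W,Z^i_j)$ lies in $[-1,1]$. It has mean zero under $P'$, where $W$ is independent of $Z^i_j$. Its mean under $P$ is therefore at most $4q_i(N+5\Psi)$ in absolute value. Summing over $(i,j)$ proves (2).

It remains to show that $\Gamma_r(N)\le33\,\pi_{b_S}(A^S_r,N)$. Fix $r$, drop it from the notation, and write $A=A^S_r$.

**Step 2: the first two entries of $\pi$.** Since $\mathbb E|\Delta^{ij}|\le2$, we have $\Gamma\le2b_S$.

Given $\mathcal F_{r-1}$, observing $W_r$ is equivalent to observing $Y=X+G$, where

$$
X=X(B)=-\frac{\eta_r}{\xi_r}\sum_{i\in S}\big(g^i_r-\mathbb E[g^i_r\mid\mathcal F_{r-1}]\big),
\qquad\mathbb EXX^\top=A.
$$

Let $f$ be the density of $Y$ given $\mathcal F_{r-1}$. The law of $B$ given $\mathcal F_r$ has density $\rho(B)=\varphi(Y-X(B))/f(Y)$ with respect to $\mathsf U$, and $\Delta^{ij}=\partial_{ij}\rho$.

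Replacing $f$ by the density of $\mathcal N(0,I+A)$ can only increase $\mathbb E\log\rho$. Hence $\mathbb E\log\rho\le\frac12\log|I+A|$, and Lemmas A.1 and A.2 give

$$
\Gamma\le\frac{\log|I+A|}{\log(1+N)}. \tag{3}
$$

**Step 3: the third entry.** Fix $p\in(0,1]$ and put $D=|I+A/p|^{1/2}$. If $N<2$, then $\log(1+N)\ge N/2$, and (3) already gives $\Gamma\le4D/N$. So assume $N\ge2$. By (3) we may also assume $A\ne0$.

Put $\alpha=e^2p$ and $Q=(I+A/\alpha)^{-1}$, and let $\gamma$ be the density of $\mathcal N(0,Q^{-1})$. Let $\delta=\sum_l a_l/(\alpha+a_l)$, where the $a_l$ are the eigenvalues of $A$. Then $\operatorname{tr}(QA)=\alpha\delta$. Concavity gives $\log\frac{1+e^2u}{1+u}\ge\frac{2u}{1+u}$ for $u\ge0$, so

$$
\tfrac12\log|I+A/\alpha|+\delta\le\log D. \tag{4}
$$

Define $V=\frac12X^\top QX+\frac12(X^\top QG)^2$. Because $Q\preceq I$, we have $\mathbb EV\le\alpha\delta$ and

$$
\log\frac{\varphi(G)}{\gamma(Y)}
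\le\tfrac12\log|I+A/\alpha|+\tfrac12X^\top QX+X^\top QG
\le\tfrac12\log|I+A/\alpha|+\tfrac12+V. \tag{5}
$$

Let $E=\{V>\delta\}$, so that $\Pr(E)\le\alpha$. Given $\mathcal F_r$, this event is determined by $B$. Write $\rho=\rho_0+\rho_1$ with $\rho_1=\rho\mathbf 1_E$.

Outside $E$, (4) and (5) give $\rho\le\sqrt e\,D\,\gamma(Y)/f(Y)$. Moreover, $\mathbb E[\gamma(Y)/f(Y)]=1$. The second part of Lemma A.2 yields

$$
\sum_{i,j}q_i\mathbb E\psi_N(\partial_{ij}\rho_0)
\le\frac{\mathbb E\,\mathbb E_{\mathsf U}\rho_0^2}{N}
=\frac{\mathbb E[\rho\mathbf 1_{E^c}]}{N}\le\frac{\sqrt e\,D}{N}. \tag{6}
$$

Let $\beta=\mathbb E_{\mathsf U}\rho_1=\Pr(E\mid\mathcal F_r)$. When $\beta>0$, apply Lemmas A.1 and A.2 to the density $\rho_1/\beta$. This gives

$$
\sum_{i,j}q_i\mathbb E\psi_N(\partial_{ij}\rho_1)
\le\frac2{\log(1+N)}\,\mathbb E\Big[\mathbf 1_E\log\frac{\varphi(G)}{\gamma(Y)}+\mathbf 1_E\log\frac{\gamma(Y)}{\beta f(Y)}\Big]. \tag{7}
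$$

By (4) and (5), the first term has expectation at most $\alpha(\log D+\frac12)$. For the second, use $\log u\le\log(1/p)+pu$ and $\mathbb E[\mathbf 1_E\gamma(Y)/(\beta f(Y))]\le1$. Its expectation is at most $\alpha\log(1/p)+p$. The sum is at most

$$
e^2p\big(1+\log(D/p)\big)\le e^2(p\log N+D/N),
$$

where we used $1+\log u\le u$ at $u=D/(pN)$. Since $N\ge2$, the right side of (7) is at most $2e^2(p+D/N)$. Combining this with (6) through Lemma A.1,

$$
\Gamma\le(2\sqrt e+4e^2)(p+D/N)\le33\,(p+D/N).
$$

Substituting in (2) and taking the infimum over $N$ completes the proof. ∎

### Proof of Corollary IV.2

Use (2) and (3) with $N=\sqrt{J/b}$, and note that $bN=J/N\le\mathcal L_b(J)$. The bound $\mathcal L_b(J)\le\sqrt{bJ}+J$ follows from $\log(1+N)\ge N/(1+N)$. ∎

## Appendix C. Detailed Proofs in Section V

We first show that SGLD can imitate any additive signalling scheme. We then design the signals.

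### A. Realizing a Signalling Scheme

A *scheme* consists of:

- a public random variable $\omega$, independent of the data;
- a sample distribution $\mu$, shared by the tasks in $S$;
- square-integrable signals $x_r(\omega,z)\in\mathbb R^d$;
- a measurable score $\lambda(\omega,z,y_{1:R})\in[0,1]$.

With data, batches and noise as in Section III, and a fresh sample $Z'\sim\mu$, put

$$
X^i_r=\sum_{j\in B^i_r}x_r(\omega,Z^i_j),\qquad Y_r=\sum_{i\in S}X^i_r+G_r,
$$

$$
\mathrm{gap}_i=\mathbb E\lambda(\omega,Z',Y_{1:R})-\mathbb E\lambda(\omega,Z^i_1,Y_{1:R}).
$$

**Lemma C.1.** *For every scheme and $\varepsilon>0$, there is an SGLD instance in $\mathbb R^d$ with a smooth loss in $[0,1]$, constant $\eta$, and $\xi=1$, such that for all $i\in S$,*

$$
\mathrm{gen}_i\ge\tfrac12\mathrm{gap}_i-\varepsilon,
\qquad \bar A^i_r\preceq\mathbb E[X^i_rX^{i\top}_r]+\varepsilon I.
$$

*Proof.* Approximate the signals in $L^2$ by functions of finite partitions of the $\omega$-space and the $z$-space. This changes the second moments by arbitrarily little. Because of the Gaussian noise, it also changes the joint law of $\omega$, the data and $Y_{1:R}$ by arbitrarily little in total variation.

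Next approximate $\lambda$ in $L^1$ under the finitely many laws that define the gaps, refining the partitions if needed. We may thus assume that $\omega$ and $z$ take finitely many values, and that $\lambda$ is smooth and compactly supported in $y_{1:R}$.

Take integers $K,L\ge4$ and a small $\delta>0$. Tile $[-L,L]^d$ by cubes of side $1/K$. A *state of length $s$* is a tuple $u=(\omega,c_1,\dots,c_s)$, where $0\le s\le R-1$ and the $c_l$ are cubes. Write $uc$ for $u$ extended by $c$, and $\bar c$ for the center of $c$.

Place a point $v_u$ for each state and a point $o_\omega$ for each $\omega$ at distinct consecutive multiples of $10L$ on the first axis. For fixed $K$, all their distances are bounded by a polynomial in $L$.

Let $\chi(w)=\chi_0(w/L)$, where $\chi_0$ is a smooth cutoff equal to one near $[-1,1]^d$ and zero outside $[-2,2]^d$. Let $\chi_c$ be a smooth cutoff supported in $c$ and equal to one at distance at least $\delta$ from its boundary. All cutoffs take values in $[0,1]$. Define

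$$
\begin{aligned}
H(w)&=\tfrac12\sum_\omega\chi(w-o_\omega)\|w-v_{(\omega)}\|^2+\tfrac12\sum_{u:\,s\le R-2}\sum_c\chi_c(w-v_u)\|w-v_{uc}\|^2,\\
F(w,z)&=\sum_\omega\chi(w-o_\omega)\langle x_1(\omega,z),w-o_\omega\rangle+\sum_{u:\,s\le R-2}\chi(w-v_u)\langle x_{s+2}(\omega,z),w-v_u\rangle,\\
T(w,z)&=\sum_{u:\,s=R-1}\chi(w-v_u)\,\lambda(\omega,z,\bar c_1,\dots,\bar c_{R-1},w-v_u).
\end{aligned}
$$

Let samples carry their task label. Give tasks outside $S$ a constant loss, and for $i\in S$ set

$$
\ell(w,(i,z))=\frac14+\frac12T(w,z)+\frac1\eta\Big(\frac{H(w)}{|S|}-b_iF(w,z)\Big).
$$

Choose $\eta$, polynomial in $L$ and independent of $\delta$, so that the last term is at most $1/L$ in absolute value. Then $\ell\in[0,1]$. Start from $W_0=o_\omega$.

Let $E$ be the event that each $Y_r$ lies in some cube $c_r$, at distance more than $\delta$ from its boundary. On $E$, induction gives

$$
W_r=v_{(\omega,c_1,\dots,c_{r-1})}+Y_r.
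$$

Indeed, at $W_{r-1}$ the gradient of $T$ vanishes, the step along $-\nabla H$ lands on the next point $v$, and $\nabla F(W_{r-1},z)=x_r(\omega,z)$. Consequently,

$$
|\mathrm{gen}_i-\tfrac12\mathrm{gap}_i|=O\big(1/K+1/L+\Pr(E^c)\big),
$$

with a constant depending only on the scheme.

The vector $\nabla H(W_{r-1})/|S|-\eta g^i_r$ equals $X^i_r$ on $E$. Everywhere, it is bounded by a polynomial in $L$ uniformly in $\delta$, because the terms involving $H$ cancel. Its second moment dominates $\bar A^i_r$, so

$$
\bar A^i_r\preceq\mathbb E[X^i_rX^{i\top}_r]+\mathrm{poly}(L)\Pr(E^c)\,I.
$$

As $\delta\to0$, $\Pr(E^c)$ tends to the probability that some $Y_r$ leaves $[-L,L]^d$, which is $O(e^{-L^2/4})$. Choosing $K$ large, then $L$ large, then $\delta$ small proves the lemma. ∎

### B. Signals for One Update

**Lemma C.2.** *Let $A\succ0$, $N\ge2$ and $\pi=\pi_b(A,N)$. There are a public variable $\omega$, a sample distribution, a signal $x(\omega,z)$, and a test depending on $(\omega,z,y)$ with the following properties. For independent samples $z_0,\dots,z_b$ and $Y=\sum_{j=1}^bx(\omega,z_j)+G$:*

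1. *For $b'\le b$, the sum of $b'$ signals has second moment at most $\frac{b'}{2b}A$.*
2. *The test accepts $(\omega,z_1,Y)$ with a probability $\alpha$ satisfying $\pi/b\lesssim\alpha\le\pi/b$.*
3. *The test accepts $(\omega,z_0,Y)$ with probability $\beta\le\alpha/N$.*

*Proof.* **Case $\pi<1400$.** Put $p=10^{-5}\pi$. A sample is *active* with probability $p/b$, in which case its signal is drawn from $\mathcal N(0,A/(2p))$. Otherwise its signal is zero. Property 1 holds.

Let $f$ be the density of $Y$. The test accepts if the sample is active and its signal $x$ satisfies $\varphi(Y-x)\ge2Nf(Y)$. For an active signal $x$, put

$$
\zeta=\Pr\big(\varphi(G)\ge2Nf(x+G)\big).
$$

A change of measure gives $\beta\le\frac pb\cdot\frac\zeta{2N}$. With probability at least $1/2$, none of $z_2,\dots,z_b$ is active, so $\frac pb\cdot\frac\zeta2\le\alpha\le\frac pb$. It suffices to prove $\zeta\ge1/48$.

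We have $f\le\varphi+pf_1$, where $f_1$ is the density of $Y$ given that some sample is active. Hence

$$
\zeta\ge\Pr\big(\varphi(G)\ge4N\varphi(x+G)\big)-\Pr\big(\varphi(G)<4Npf_1(x+G)\big). \tag{8}
$$

The first event occurs if $\langle x,G\rangle\ge0$ and $\|x\|^2\ge2\log(4N)$. Since $\operatorname{tr}A\ge\log|I+A|\ge\pi\log(1+N)$, Lemma A.3 shows that it has probability at least $1/24$.

For the second event, let $x'$ be an independent copy of $x$. Cauchy–Schwarz and Lemma A.3 give

$$
\mathbb E\sqrt{\frac{f_1(x+G)}{\varphi(G)}}
=\int\sqrt{f_1(y)}\;\mathbb E_x\sqrt{\varphi(y-x)}\,dy
\le\big(\mathbb Ee^{-\|x-x'\|^2/8}\big)^{1/2}=D^{-1/2},
$$

where $D=|I+A/(4p)|^{1/2}$. The third entry of $\pi$, evaluated at $4p\le1$, gives $D\ge N(\pi-4p)\ge N\pi/2$. By Markov's inequality, the second probability in (8) is at most $\sqrt{4Np/D}\le\sqrt{8\cdot10^{-5}}<1/48$.

**Case $\pi\ge1400$.** Put $s=\lfloor\pi/1400\rfloor\in[1,b]$ and $L=4s\lceil16N\rceil$. Let $\omega$ consist of independent codewords $c_1,\dots,c_L\sim\mathcal N(0,A/(4s))$. A sample is active with probability $s/b$, in which case it carries a uniform index $l\in[L]$ and signals $c_l$. Otherwise its signal is zero.

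One signal has second moment $A/(4b)$, and two distinct signals have cross moment $sA/(4b^2L)$. This gives property 1.

Let $u\in\mathbb Z_{\ge0}^L$ count the indices carried by $z_1,\dots,z_b$. Let $\hat u$ minimize $\|Y-\sum_lu'_lc_l\|$ over all $u'\in\mathbb Z_{\ge0}^L$ with $\|u'\|_1\le4s$. The test accepts an active sample whose index lies in the support of $\hat u$. Then

$$
\alpha\le\frac sb,\qquad\beta\le\frac sb\cdot\frac{4s}L\le\frac s{16Nb}.
$$

It suffices to prove $\alpha\ge s/(16b)$.

The binomial variable $\|u\|_1$ has integer mean $s$, and hence median $s$. Together with Markov's inequality, this gives $\Pr(s\le\|u\|_1\le4s)\ge1/4$. Fix such a $u$.

Call a candidate $u'$ *bad* if its support misses at least half of the mass of $u$. A bad candidate has $\|u-u'\|_2^2\ge s/2$, so $v=\sum_l(u_l-u'_l)c_l$ has covariance at least $A/8$. The event $\hat u=u'$ requires $\|G+v\|\le\|G\|$, which has probability at most

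$$
\mathbb Ee^{-\|v\|^2/8}\le|I+A/32|^{-1/2}\le|I+A|^{-1/64}\le(1+N)^{-21s}.
$$

The last step uses $\log|I+A|\ge1400\,s\log(1+N)$. The number of candidates is

$$
\binom{L+4s}{4s}\le\big(e(16N+2)\big)^{4s}\le(1+N)^{20s}.
$$

So $\hat u$ is bad with probability at most $1/2$. When it is not bad, at least $s/2$ of the $b$ samples are accepted. By symmetry, $b\alpha\ge\frac14\cdot\frac12\cdot\frac s2$. ∎

### C. Proof of Theorem V.1

Write $J=J(A_{1:R})$ and $\mathcal K=\mathcal K_b(A_{1:R})$. Since $A_r\succ0$, Lemma C.1 reduces the theorem to finding a scheme with

$$
\mathbb E[X^i_rX^{i\top}_r]\preceq\frac{b_i}{2b}A_r,
\qquad\mathrm{gap}_i\gtrsim\theta\min\{1,q_i\mathcal K/b\}.
$$

**Case $J\ge b$.** The function $\Pi(N)=\sum_r\pi_b(A_r,N)$ is nonincreasing. It is also continuous, since the third entry of $\pi$ is concave in $1/N$. From $\pi_b(A,2)\ge\min\{b,\frac14\log|I+A|\}$ we get $\Pi(2)\ge b/4$.

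If $\Pi(2)\le2b$, take $N=2$. Otherwise take $N>2$ with $\Pi(N)=bN$. In both cases,

$$
\mathcal K/9\le\Pi(N)\le bN.
$$

Give $\omega$ and each sample $R$ independent components. At step $r$, use the $r$-th components and Lemma C.2 for $(A_r,N)$, with acceptance probabilities $\alpha_r$ and $\beta_r$. Let the score be $1$ if no test accepts and $0$ otherwise.

The tests are independent across steps. Test $r$ accepts a fresh sample with probability $\beta_r$, and accepts $Z^i_1$ with probability $\beta_r+q_i(\alpha_r-\beta_r)$. Thus

$$
\begin{aligned}
\mathrm{gap}_i&=\prod_r(1-\beta_r)-\prod_r\big(1-\beta_r-q_i(\alpha_r-\beta_r)\big)\\
&\ge\Big(1-e^{-q_i\sum_r(\alpha_r-\beta_r)}\Big)\prod_r(1-\beta_r).
\end{aligned}
$$

We have $\beta_r\le1/2$ and $\sum_r\beta_r\le\Pi(N)/(bN)\le1$, so the last product is at least $1/4$. Finally, $\sum_r(\alpha_r-\beta_r)\ge\frac12\sum_r\alpha_r\gtrsim\mathcal K/b$, which gives the required gap.

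**Case $J<b$.** Taking $N=\sqrt{J/b}$ shows that $\mathcal K\le3\sqrt{bJ}$. Let $A'_r$ be $A_r$ with its eigenvalues capped at one. Then $\tau:=\sum_r\operatorname{tr}A'_r\ge\theta^2J$.

Let a sample consist of independent signals $x_r\sim\mathcal N(0,A'_r/(2b))$. Let its score be $\mathbf 1\{\sum_r\langle x_r,Y_r\rangle\le0\}$. A fresh sample has mean score $1/2$.

For $Z^i_1$, condition on its signals and on the indicators $I_r=\mathbf 1\{1\in B^i_r\}$. Put $V=\sum_r\|x_r\|^2$. The statistic $\sum_r\langle x_r,Y_r\rangle$ is then Gaussian, with mean $M=\sum_rI_r\|x_r\|^2\le V$ and variance at most $2V$. By concavity of $\Phi$ on $[0,\infty)$, it is positive with probability at least

$$
\Phi\big(M/\sqrt{2V}\big)\ge\tfrac12+\tfrac MV\big(\Phi(\sqrt{V/2})-\tfrac12\big).
$$

Given the signals, $M/V$ has mean $q_i$. By Lemma A.3, $V\ge\tau/(4b)$ with probability at least $1/12$. Therefore

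$$
\mathrm{gap}_i\gtrsim q_i\min\{1,\sqrt{\tau/b}\}\ge q_i\theta\sqrt{J/b}\ge\theta q_i\mathcal K/(3b).\qquad∎
$$

### D. Proof of Corollary V.3

The upper bound follows from (2) and (3) with $N=\sqrt{J/b}$.

For the lower bound, take $d=1$ and $A_r=e^{J/R}-1$, with $R$ large enough that $A_r\le1$. Write $\mathcal L=\mathcal L_b(J)$ and $x=\sqrt{J/b}$. By Corollary V.2, it suffices to show that $bN+R\,\pi_b(A_1,N)\ge\mathcal L/2$ for every $N$.

If $N\ge x+x^2$, then $bN\ge\sqrt{bJ}+J\ge\mathcal L$. Otherwise $\log(1+N)\le2\log(1+x)$, so $R$ times the second entry of $\pi$ is at least $\mathcal L/2$. The other two entries are at least $b$ and $1/(x+x^2)$, so $R$ times either exceeds $\mathcal L$ once $R$ is large. ∎

### E. Proof of Corollary V.4

Apply Corollary V.2 with $b=k$ and $A_r=kI$. Its hypothesis holds because $\|A_r\|=1$ for $k=1$, and $J\ge R\ge k$ for $k\ge2$. We must show that

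$$
\mathcal K\asymp_{d,\epsilon}\min\{R,(kR)^{(d+2)/(d+4)}\}.
$$

Put $p_N=(k^{d/2}/N)^{2/(d+2)}$, which solves $p=(k/p)^{d/2}/N$. The third entry of $\pi_k(kI,N)$ is at least $p_N$. If $p_N\le1$, it is also at most $(1+2^{d/2})p_N$.

The second entry is $\gtrsim_d\min\{1,p_N\}$, because

$$
\log(1+N)\le\log(1+k^{d/2})+\tfrac{d+2}2\max\{0,\log(1/p_N)\}.
$$

Hence $\mathcal K\gtrsim_d\min\{R,\inf_N(kN+Rp_N)\}$. The increasing term $kN$ and the decreasing term $Rp_N$ meet at a value $N_*$, where both equal $(kR)^{(d+2)/(d+4)}$. This proves the lower bound on $\mathcal K$.

If $R\ge k^{1+d/2}$, then $p_{N_*}\le1$, and the choice $N=N_*$ gives $\mathcal K\lesssim_d(kR)^{(d+2)/(d+4)}$. Otherwise the minimum equals $R$. In that case, taking $N=R/k\ge k^\epsilon$ and using the second entry gives

$$
\mathcal K\le R+\frac{Rd\log(1+k)}{\log(1+k^\epsilon)}\lesssim_{d,\epsilon}R.\qquad∎
$$
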